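\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Polynomial-Time Hybrid Linear Modeling for Arbitrary\\ Non-Degenerate Distributions Using Virtual Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that any fixed number of non-nested subspaces can be recovered in polynomial time from any distributions that give no mass to proper subspaces. The subspaces may intersect and have unequal, unknown dimensions. The data may lie on unknown curves, varieties or fractals inside them, where algebraic subspace clustering can fail. The sample size does not depend on the shapes of the distributions, which affect only the required precision. The method solves a semidefinite program at each data point. The program supplies the moments of a small neighborhood of that point, even when the neighborhood contains no other sample. The error is linear in the level of adversarial noise, up to a threshold that cannot be improved by more than a polynomial factor unless $\mathrm{NP}=\mathrm{RP}$. Under Gaussian noise the method is consistent far beyond this threshold. For many randomly perturbed subspaces, the exponent of the running time is governed by their global dimension.
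\end{abstract}

\section{Introduction}

Features tracked across two images can be grouped by the rigid motion they follow. If each correspondence is encoded as the Kronecker product of its homogeneous coordinate vectors, then every motion gives a linear subspace of $\R^9$. The task thus becomes an instance of hybrid linear modeling (HLM), also called subspace clustering: given points near $K$ unknown subspaces of $\R^D$, find the subspaces and assign the points to them.

Poling and Lerman~\cite{PL} singled out what makes this instance difficult. The dimensions are large, unequal and unknown, and the data fill only a thin curved set inside each subspace. They proposed a general HLM method that minimizes \emph{global dimension}, the $p$-norm of the dimensions of the parts of a partition. For subspaces of equal dimension, exact ranks and large $p$, they proved that the true partition is almost surely the unique minimizer. Their only assumption on the distributions is \emph{non-degeneracy}: the measure on each subspace gives no mass to its proper subspaces. Their minimization algorithm, however, has no guarantee. It is natural to ask whether non-degeneracy, which makes the true partition identifiable, also makes it efficiently computable.

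To our knowledge this has been open even for two hyperplanes. Methods that need only linear general position, such as RANSAC~\cite{AW} and $\ell^0$ subspace clustering~\cite{Yang}, take time exponential in the subspace dimension. Factorization~\cite{CK} needs independent subspaces. Sparse subspace clustering needs conditions that compare the spread of the points with the affinities of the subspaces~\cite{SC,SEC}. Local methods~\cite{LBF,ALZ} need close neighbors, and hence a sample size exponential in the intrinsic dimension. Moment methods give strong results for Gaussian-like data~\cite{DK,BK,CQW}. Bakshi et al.~\cite{BKRTV} extended some of these, in quasi-polynomial time, to anti-concentrated distributions with light tails and an approximate independence property. Chandra et al.~\cite{Chandra} assume conditions on tensor powers of the clusters, which they verify in a smoothed model.

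The closest result is Generalized PCA (GPCA)~\cite{GPCA}, together with its filtrated version~\cite{TV}. It runs in time $D^{O(K)}$, but it requires that every form of degree $K$ vanishing on the data vanish on the whole subspaces. Curved data can violate this requirement at every sample size. For example, Kronecker-embedded points are $3\times3$ matrices of rank one. Their minors vanish, so GPCA returns subspaces of dimension at most $5$, whereas a general motion has dimension $8$. One can correct for a known embedding~\cite{VMSS}, but a general HLM method is not given one.

In this paper we remove the requirement while keeping the complexity $D^{O(K)}$. For fixed $K$ and balanced clusters, $O(D^K)$ samples suffice for \emph{all} non-degenerate distributions, provided no subspace contains another (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The algorithm is polynomial in the bit model. It tolerates adversarial noise below a threshold set by the local thickness of the data, and this threshold is inverse polynomial for well-conditioned embeddings of bounded degree. If the subspaces are randomly perturbed and their global dimension with exponent $p$ is at most $D$, the complexity becomes $D^{O(p)}$ (Theorem~\ref{thm:gd}). Gaussian noise may exceed the thickness by any factor, given more samples (Theorem~\ref{thm:gauss}). Adversarial noise may not, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:hard}).

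The main idea is to perform local PCA without neighbors. We search for a measure in a small ball whose moments are dominated by those of the entire sample. The tools for this are known: moment relaxations~\cite{Las}, domination of moment matrices~\cite{HLS}, the empirical Christoffel function~\cite{PPL}, and a leave-one-out bound for leverage scores~\cite{Cohen}. The vanishing polynomials in our analysis are those of GPCA, although the algorithm never has to identify them.

We set up the model in \S\ref{sec:model} and introduce a dimension estimator in \S\ref{sec:virtual}. The algorithm and the main theorem are in \S\ref{sec:alg}, larger noise is treated in \S\ref{sec:noise}, and \S\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Formulating HLM with Nonuniform Distributions}\label{sec:model}

Let $L_1,\dots,L_K\subset\R^D$, $K\ge2$, be subspaces with dimensions $d_k\ge1$ and orthogonal projectors $P_k$. Let $\mu_k$ be a probability measure on the unit ball of $L_k$. (Rescaling points into the ball preserves non-degeneracy.) The clean points $x_1,\dots,x_N$ are i.i.d.\ from $\mu=\sum_k w_k\mu_k$, and we observe perturbed points $y_1,\dots,y_N$. We are given $w>0$ with $w\le\min_k w_k$, and throughout we set
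\[
\beta=w/20 .
\]
Norms are Euclidean norms or operator norms, and $\|\cdot\|_F$ is the Frobenius norm.

We need two quantitative consequences of non-degeneracy. The first says that most small pieces of $\mu_k$ still span $L_k$. They may do so only through their curvature.

\begin{definition}\label{def:thick}
An \emph{$(r,\tau)$-patch} on a subspace $L$ is a probability measure $\nu$ on $L$ whose support has diameter at most $r$ and which satisfies
\[
\nu\{z:|\langle u,z\rangle|<\tau\}\le 1/2\qquad\text{for all unit }u\in L .
\]
The measure $\mu_k$ is \emph{$(r,\tau)$-thick} if it is a countable mixture of probability measures in which $(r,\tau)$-patches on $L_k$ have total weight at least $1-\beta$.
\end{definition}

Decreasing $\tau$ preserves thickness, so we always take $0<\tau\le r$. The weights of individual patches may be arbitrarily small.

The second consequence says that most points stay away from the other subspaces. Fix an integer $m\ge1$ and put
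\[
\Delta_k(x)=\dist\Big(x^{\otimes m},\ \sum_{j\ne k}L_j^{\otimes m}\Big).
\]

\begin{definition}\label{def:sep}
Let $r,\theta>0$. A point $x$ in the unit ball of $L_k$ is \emph{$(m,r,\theta)$-separated} if at least one of the following holds:
\begin{enumerate}
\item[(A)] $m\ge K-1$ and $\dist(x,L_j)\ge 3r+\theta^{1/m}$ for all $j\ne k$;
\item[(B)] $\Delta_k(x)\ge\theta+(1+3r)^m-1$.
\end{enumerate}
The model is $(m,r,\theta)$-separated if, for every $k$, such points have $\mu_k$-mass at least $1-\beta$.
\end{definition}

Either condition forces $\theta\le1$ and $r\le1/3$. Condition (A) is the one to keep in mind. Condition (B) is used only in \S\ref{sec:gd}, to allow $m$ much smaller than $K$.

To verify the definitions, let
\[
\alpha_k(\tau)=\sup_{u\in L_k,\ \|u\|=1}\mu_k\{z:|\langle u,z\rangle|<\tau\},\qquad
\omega=\min_{j\ne k}\|(I-P_j)P_k\| .
\]
We have $\omega>0$ exactly when no subspace contains another. In particular, $\omega>0$ allows large intersections. Below, $C_0\ge1$ is the absolute constant in the Carbery--Wright inequality~\eqref{eq:CW}.

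\begin{proposition}\label{prop:hyp}
Let $0<r\le1$.
\begin{enumerate}
\item If $\mu_k$ is non-degenerate, then $\alpha_k(\tau)\to0$ as $\tau\to0$.
\item If $\alpha_k(\tau)\le\frac\beta2(1+4/r)^{-d_k}$, then $\mu_k$ is $(r,\tau)$-thick.
\item If $\omega,\tau_0>0$, $m\ge K-1$ and $\alpha_k(\tau_0)\le\beta/K$ for all $k$, then the model is $\big(m,\ \omega\tau_0/6,\ (\omega\tau_0/2)^m\big)$-separated.
\item Let $\xi\in[0,1]^n$ have density at most $A$, and let $\mu_k$ be the law of $\psi(\xi)\Phi(\xi)$. Here $\Phi:[0,1]^n\to L_k$ is polynomial of degree at most $t\ge 1$, $\psi$ is a scalar function with $|\psi|\ge1$, and $\psi\Phi$ is $\Lambda$-Lipschitz with $\Lambda\ge1$. Suppose $\max_\xi|\langle u,\Phi(\xi)\rangle|\ge\lambda>0$ for all unit $u\in L_k$. Then
\[
\alpha_k(\tau)\le10\,C_0At\sqrt n\,(\tau/\lambda)^{1/t}\quad\text{for all }\tau>0,
\]
and $\mu_k$ is $(r,\tau)$-thick whenever $\tau\le\lambda\big(\beta r/(40\,C_0A\Lambda nt)\big)^t$.
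\end{enumerate}
\end{proposition}

By parts 1--3, every non-degenerate model with non-nested subspaces is separated and thick for some positive parameters. Part 4 covers the two-view embedding, with $t=2$ and with $\psi$ accounting for the perspective division. It also covers unknown embeddings whose intrinsic dimension $n$ grows with $D$.

\section{Virtual Dimension}\label{sec:virtual}

Suppose that we could draw many points from $\mu$ within distance $r$ of a separated point $x\in L_k$. They would all lie in $L_k$, and by thickness they would typically span it. On an $n$-dimensional set we would wait about $r^{-n}$ draws for each such neighbor. The neighborhood nevertheless leaves a trace in a small sample, because a low-degree polynomial that is small on the sample is also small on most of the neighborhood. We will see that this trace is enough.

\subsection{On Virtual Neighborhoods}

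Let $\phi(z)=z^{\otimes(m+1)}$. These vectors span a space of dimension $M=\binom{D+m}{m+1}$. For a parameter $\Gamma\ge1$, define
\[
S_0=\frac1N\sum_{i=1}^N\phi(x_i)\phi(x_i)^T,\qquad
G=\{z:\ \phi(z)\phi(z)^T\preceq\Gamma S_0\}.
\]
Thus $G$ is the set on which forms of degree $m+1$ are controlled by their values on the clean sample. Lemma~\ref{lem:sample} will show that it carries most of the mass of most patches.

We do not observe $S_0$, so we work with a substitute. A matrix $S\succeq0$ and a number $h\ge0$ form an \emph{admissible pair} if
\begin{enumerate}
\item[(i)] $S_0\preceq2(S+H)$ for some $H\succeq0$ with $\tr H\le h$;
\item[(ii)] $\tr(WS)\le h$ for every orthogonal projector $W$ with $WS_0=0$.
\end{enumerate}

A \emph{virtual neighborhood} of $y\in\R^D$ is a linear functional $\E$ on polynomials in $z\in\R^D$ of degree at most $2m+2$ such that
\begin{align}
&\E[1]\le1,\qquad \E[f^2]\ge0 &&\text{for }\deg f\le m+1,\label{eq:pos}\\
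&\E\big[(4r^2-\|z-y\|^2)f^2\big]\ge0 &&\text{for }\deg f\le m,\label{eq:loc}\\
&\E[\phi(z)\phi(z)^T]\preceq2\Gamma(S+H) &&\text{for some }H\succeq0,\ \tr H\le h.\label{eq:dom}
\end{align}
The first two conditions say that $\E$ resembles a measure on the ball of radius $2r$ about $y$. The third ties $\E$ to the whole data set. We do not require $\E$ to come from an actual measure.

\subsection{On Virtual Dimension}

The \emph{virtual dimension} $\hat d(y)$ counts the directions in which a virtual neighborhood of $y$ can have size about $\tau$. It is the value of the semidefinite program
\begin{equation}\label{eq:sdp}
\max_{\E,H,Z}\ \tr Z\quad\text{subject to \eqref{eq:pos}--\eqref{eq:dom}},\quad 0\preceq Z\preceq I,\quad \tau^2Z\preceq4\,\E[zz^T].
\end{equation}
Its accuracy is expressed by
\begin{equation}\label{eq:gamma}
\gamma=\frac{6\sqrt{\Gamma h}}{\theta\tau}.
\end{equation}

\begin{theorem}\label{thm:local}
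Let $(S,h)$ be admissible, let $x\in L_k$ be $(m,r,\theta)$-separated, and let $\|y-x\|\le r$.
\begin{enumerate}
\item Every feasible $Z$ satisfies $\tr((I-P_k)Z)\le\frac49\gamma^2$. Hence $\hat d(y)\le d_k+\frac49\gamma^2$.
\item Suppose $x$ is in the support of an $(r,\tau)$-patch $\nu$ on $L_k$ with $\nu(G)\ge3/4$. Then $Z=P_k$ is feasible. Hence $\hat d(y)\ge d_k$.
\item Under the same assumption, every feasible $Z$ with $\tr Z\ge\hat d(y)-\gamma^2/9$ satisfies $\|Z-P_k\|_F\le\gamma$.
\end{enumerate}
\end{theorem}

The optimal value therefore estimates the dimension of the subspace, whatever the intrinsic dimension of the data, and the optimizer estimates the subspace itself.

\section{A Polynomial-Time Algorithm for HLM}\label{sec:alg}

A few points will lie near intersections or in flat parts of the data, and at those points the program may return anything. We remove their answers by voting.

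\medskip
\noindent\textbf{Algorithm 1.} The input consists of the points $y_i$, a pair $(S,h)$, and the parameters $m,r,\tau,\theta,w,\Gamma$. Define $\gamma$ by~\eqref{eq:gamma}.
\begin{enumerate}
\item For each $i$, find a feasible $Z_i$ for~\eqref{eq:sdp} at $y=y_i$ with $\tr Z_i\ge\hat d(y_i)-\gamma^2/9$.
\item Call $Z_i$ \emph{popular} if $\|Z_i-Z_j\|_F\le2\gamma$ for more than $wN/3$ indices $j$.
\item Greedily select a maximal family $\hat P_1,\hat P_2,\dots$ of popular matrices whose pairwise Frobenius distances exceed $6\gamma$.
\item Assign each $y_i$ to a $k$ minimizing $\|y_i-\hat P_ky_i\|$.
\end{enumerate}
The algorithm is given neither the dimensions nor the sets on which the data lie. An upper bound on $K$ is enough to choose $m$.

For adversarial noise we assume only that
\begin{equation}\label{eq:noise}
\|y_i\|\le1,\qquad \frac1N\sum_i\|y_i-x_i\|^2\le\sigma^2 ,
\end{equation}
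and we use
\begin{equation}\label{eq:S}
S=\frac1N\sum_i\phi(y_i)\phi(y_i)^T,\qquad h=(m+1)^2\sigma^2 .
\end{equation}
The perturbations may depend on the entire clean sample. For instance, a fraction $\sigma^2/4$ of the points may be replaced by arbitrary points of the ball.

\begin{theorem}\label{thm:main}
Let the model be $(m,r,\theta)$-separated and let every $\mu_k$ be $(r,\tau)$-thick. Let $0<\delta<1$ and
\[
N\ge\Gamma=\left\lceil\frac{320M}{w\delta}\right\rceil,\qquad
\gamma=\frac{6(m+1)\sqrt\Gamma\,\sigma}{\theta\tau}<\frac{\theta}{12m}.
\]
With probability at least $1-\delta$, the following hold for all observations satisfying~\eqref{eq:noise}.
\begin{enumerate}
\item Algorithm 1 with~\eqref{eq:S} returns exactly $K$ matrices. After relabeling, $\|\hat P_k-P_k\|_F\le3\gamma$.
\item The number of eigenvalues of $\hat P_k$ above $1/2$ is $d_k$.
\item If $x_i\in L_k$ and $\dist(x_i,L_j)>2\|y_i-x_i\|+6\gamma$ for all $j\ne k$, then $y_i$ receives label $k$.
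\end{enumerate}
\end{theorem}

\subsection{Complexity of the Algorithm}

\begin{proposition}\label{prop:time}
For rational input with $S\succeq0$ and $h>0$, Algorithm 1 runs on a Turing machine in time polynomial in $N$, $D^m$ and the bit length of the input.
\end{proposition}

The parameters $r,\tau,\theta$ thus enter the running time only through their logarithms, and they do not enter the sample size. Rounding the data is one form of the noise in~\eqref{eq:noise}.

\begin{corollary}\label{cor:main}
Fix $K$. Suppose that the $\mu_k$ are non-degenerate and that no $L_k$ contains another. Then Theorem~\ref{thm:main} applies with $m=K-1$, suitable $r,\tau,\theta>0$, all sufficiently small $\sigma$, and $N=O(D^K/(w\delta))$. Moreover:
\begin{enumerate}
\item Without noise, exact solutions of~\eqref{eq:sdp} give the exact subspaces and the true partition with probability at least $1-\delta$.
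\item Suppose $\alpha_k(\tau)\le(\kappa\tau)^{1/t}$ for all $k$ and $\tau$, where $\kappa,t\ge1$. To recover the projectors within $\varepsilon\in(0,1)$, it suffices to know each coordinate to a number of bits polynomial in $D$, $t$ and $\log(\kappa/(\omega w\delta\varepsilon))$.
\item For the embeddings of Proposition~\ref{prop:hyp}(4) with $t$ fixed, the same accuracy is attained for $\sigma$ inverse polynomial in $D,n,A,\Lambda,1/\lambda,1/\omega,1/w,1/\delta$ and $1/\varepsilon$.
\end{enumerate}
\end{corollary}

When the dimensions are equal, the partition in part 1 is the minimizer of global dimension identified in~\cite[Theorem 2]{PL}. The corollary computes it under the same distributional assumption, and it also covers mixed dimensions.

\subsection{Global Dimension as the Exponent}\label{sec:gd}

The degree $K-1$ is needed to handle all arrangements by our argument. After a small random perturbation of the subspaces, the degree is instead controlled by any $p$ for which the true partition has global dimension at most $D$. The distributions inside the subspaces are not perturbed.

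\begin{theorem}\label{thm:gd}
Let $p\ge1$ be an integer with $2p\le\sqrt D$ and $\|(d_1,\dots,d_K)\|_p\le D$. Let $\mu_k^0$ be arbitrary probability measures on the unit spheres of $\R^{d_k}$. Let $\mu_k$ and $L_k$ be the images of $\mu_k^0$ and $\R^{d_k}$ under
\[
B_k=B_k^0+\rho D^{-1/2}\,\Xi_k ,
\]
where $\|B_k^0\|\le1/2$, $0<\rho\le1/6$, and the $\Xi_k$ are independent standard Gaussian $D\times d_k$ matrices. For $0<\delta<1$, with probability at least $1-\delta-Ke^{-D/2}$ the model is $(m,r,\theta)$-separated for
\[
m=2p,\qquad \theta=\frac12\Big(\frac{\rho\beta\delta}{C_0mK\sqrt D}\Big)^m,\qquad r=\frac{\theta}{4m}.
\]
On the same event, if $\mu_k^0$ is $(r,\tau)$-thick, then $\mu_k$ is $(r,\tau\sigma_{\min}(B_k))$-thick.
\end{theorem}

Consider polynomially many subspaces with inverse polynomial weights, and fix $\epsilon>0$. Apart from the dependence on precision, the running time is polynomial if $d_k\le D^{1-\epsilon}$. It is $D^{O(\log K)}$ if $d_k\le(1-\epsilon)D$, a range in which every two subspaces may intersect.

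\section{Noise That Exceeds the Thickness}\label{sec:noise}

Theorem~\ref{thm:main} requires noise below $\tau$. Random noise can be much larger, because its effect on the moments can be removed. We use the standard Hermite correction, as in adjusted least squares~\cite{KMV}.

Suppose $y_i=x_i+sg_i$, where $s$ is known and the $g_i$ are standard Gaussian vectors, independent of each other and of the clean sample. With $g'$ standard Gaussian and $\mathrm i^2=-1$, put
\[
T(y)=\Ex_{g'}\big[\phi(y+\mathrm isg')\,\phi(y+\mathrm isg')^T\big].
\]
The transpose involves no conjugation, so the entries of $T$ are products of scaled Hermite polynomials. We now use
\begin{equation}\label{eq:SG}
S=\frac1N\sum_iT(y_i)+\eta I,\qquad h=2\eta D^{m+1},\qquad \eta=\frac{2^{m+1}}{\sqrt{\delta N}}.
\end{equation}

\begin{theorem}\label{thm:gauss}
Let the model, $\Gamma$ and $N$ be as in Theorem~\ref{thm:main}, and suppose that
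\[
s^2\big(2D+4m+4+4\ln(2/\beta)\big)\le r^2 .
\]
Define $\gamma$ by~\eqref{eq:gamma} and~\eqref{eq:SG}. If $\gamma<\theta/(12m)$, then the three conclusions of Theorem~\ref{thm:main} hold for Algorithm 1 with~\eqref{eq:SG}, with probability at least $1-3\delta$.
\end{theorem}

Here $\gamma$ is proportional to $N^{-1/4}$, so the estimator is consistent at a fixed noise level. For fixed $m$, accuracy $\varepsilon$ needs a sample size polynomial in $D$ and $1/(\theta\tau w\delta\varepsilon)$. The permitted noise level does not involve $\tau$. Under (A) and for large $D$, the typical length $s\sqrt D$ of the noise may be a constant fraction of the distance that separates most points from the other subspaces.

No such improvement is available for adversarial noise. The reduction below is in the spirit of the NP-hardness proof for mixed regression in~\cite{YCS}.

\begin{theorem}\label{thm:hard}
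Let $r=1/(24D)$ and $\theta=1/(8D)$. Consider $(1,r,\theta)$-separated models with two equally weighted hyperplanes and $(r,\tau)$-thick measures, observed with errors $\|y_i-x_i\|\le2D\tau$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds both projectors within Frobenius distance $1/(2D)$ with probability $1/2$ for all such models.

This already holds for a family in which the errors are below $2^{-D}$, the second moment matrix of $\mu_k$ is at least $P_k/(32D)$, and the law of the observations determines the hyperplanes.
\end{theorem}

For these models, with $\delta$ fixed, Theorem~\ref{thm:main} succeeds when $\sigma\le\tau/\mathrm{poly}(D)$. In the worst case, local thickness is therefore the right scale for adversarial noise up to a polynomial factor. Well-conditioned second moments cannot replace it.

\section{Conclusions}\label{sec:concl}

For a fixed number of non-nested subspaces, the non-degeneracy assumption under which global dimension identifies the true partition also suffices to compute it. The computation is stable and allows mixed dimensions and singular distributions.

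The results concern complexity in high dimension, and we make no claim about practical speed in $\R^9$. The algorithm needs valid values of its parameters. It does not handle nested subspaces or a constant fraction of outliers. We also have not proved that the exponent must grow with $K$, although the statistical query lower bounds for mixtures near parallel hyperplanes~\cite{DKS} suggest that it must.

\section{Appendix}

We use the Carbery--Wright inequality~\cite{CW} in the following form. If $U$ is a log-concave probability measure on $\R^n$ with a density, and $f\neq0$ is a polynomial of degree at most $t$, then
\begin{equation}\label{eq:CW}
U\{|f|\le\epsilon\|f\|_{L^2(U)}\}\le C_0\,t\,\epsilon^{1/t}\qquad\text{for all }\epsilon>0 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:hyp}}

\emph{Part 1.} Suppose not. Then there are $c>0$, numbers $\tau_l\to0$ and unit vectors $u_l\to u$ in $L_k$ with $\mu_k\{|\langle u_l,z\rangle|<\tau_l\}\ge c$. Since $\|z\|\le1$, we get $\mu_k\{|\langle u,z\rangle|\le\epsilon\}\ge c$ for every $\epsilon>0$. Hence $\mu_k(u^\perp)\ge c$, which contradicts non-degeneracy.

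\emph{Part 2.} By the volume bound for nets, the unit ball of $L_k$ has a Borel partition into $J\le(1+4/r)^{d_k}$ cells of diameter at most $r$. Cells of mass below $\beta/J$ have total mass at most $\beta$. The conditional measure on any other cell gives each slab mass at most $\alpha_k(\tau)J/\beta\le1/2$, so it is a patch.

\emph{Part 3.} Let $u_j\in L_k$ be a top right singular vector of $(I-P_j)P_k$. For $x\in L_k$ we have $\dist(x,L_j)\ge\omega|\langle u_j,x\rangle|$. By a union bound, all these distances are at least $\omega\tau_0$ outside a set of $\mu_k$-mass at most $\beta$. This is condition (A) for the stated parameters.

\emph{Part 4.} Split $[0,1]^n$ into cubes of side $1/J$, and let $U_C$ be the uniform probability measure on one such cube $C$. We claim that every polynomial $f$ of degree at most $t$ satisfies
\begin{equation}\label{eq:remez}
\max_{[0,1]^n}|f|\le(10J\sqrt n)^t\,\|f\|_{L^2(U_C)} .
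\end{equation}
Rescale $C$ to $[-1,1]^n$, so that the large cube lies in $[-2J,2J]^n$. On $[-2J,2J]$ the orthonormal Legendre polynomial of degree $l$ is bounded by $\sqrt{2l+1}\,(4J)^l\le(7J)^l$. There are at most $(n+1)^t$ products of these polynomials with total degree at most $t$. Expanding $f$ in this basis and applying Cauchy--Schwarz gives~\eqref{eq:remez}, since $7\sqrt{n+1}\le10\sqrt n$.

Now take $f=\langle u,\Phi\rangle$, and note that $|\psi f|<\tau$ implies $|f|<\tau$. By~\eqref{eq:CW} and~\eqref{eq:remez},
\begin{equation}\label{eq:cell}
U_C\{|\psi f|<\tau\}\le10\,C_0tJ\sqrt n\,(\tau/\lambda)^{1/t}.
\end{equation}
The case $J=1$ gives the bound on $\alpha_k$.

For thickness take $J=\lceil\Lambda\sqrt n/r\rceil\le2\Lambda\sqrt n/r$. The image of each small cube then has diameter at most $r$. Cubes of probability below $\beta J^{-n}$ have total probability at most $\beta$. On every other cube, the conditional law of $\xi$ is at most $(A/\beta)U_C$. For the stated $\tau$, $A/\beta$ times the right side of~\eqref{eq:cell} is at most $1/2$. So the image of this conditional law is a patch. \qed

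\subsection{Proof of Theorem~\ref{thm:local}}

\emph{Part 1.} Let $(\E,H,Z)$ be feasible. For a vector-valued polynomial $v$ of degree at most $m+1$, put
\[
\|v\|_\E=\big(\E[\|v(z)\|^2]\big)^{1/2}.
\]
By~\eqref{eq:pos} this is a seminorm. Applying a constant orthogonal projector $\Pi$ does not increase it, because $\|v\|^2-\|\Pi v\|^2=\|(I-\Pi)v\|^2$ is a sum of squares. For a constant vector $a$ we have $\|v\otimes a\|_\E=\|a\|\,\|v\|_\E$.

If $\deg v\le m$, applying~\eqref{eq:loc} to each coordinate of $v$ gives $\|v\otimes(z-y)\|_\E\le2r\|v\|_\E$. Since $\|y-x\|\le r$, it follows that
\begin{equation}\label{eq:key}
\|v\otimes(z-x)\|_\E\le3r\,\|v\|_\E\qquad\text{for }\deg v\le m .
\end{equation}

Write $Q_j=I-P_j$. We claim that there is an orthogonal projector $F$ on $(\R^D)^{\otimes m}$ which annihilates $L_j^{\otimes m}$ for all $j\ne k$ and satisfies
\begin{equation}\label{eq:divide}
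\|Q_kz\otimes Fz^{\otimes m}\|_\E\ge\theta\,\|Q_kz\|_\E .
\end{equation}

In case (A), choose indices $j_1,\dots,j_m\ne k$ that include every $j\ne k$, and let $F=Q_{j_1}\otimes\dots\otimes Q_{j_m}$. For $j\ne k$ and $\deg v\le m$, \eqref{eq:key} gives
\[
\|v\otimes Q_jz\|_\E\ge\|v\otimes Q_jx\|_\E-\|v\otimes Q_j(z-x)\|_\E\ge(\|Q_jx\|-3r)\|v\|_\E\ge\theta^{1/m}\|v\|_\E .
\]
Starting from $v=Q_kz$ and applying this $m$ times proves~\eqref{eq:divide}.

In case (B), let $F$ project onto the orthogonal complement of $\sum_{j\ne k}L_j^{\otimes m}$. Expand $z^{\otimes m}=(x+(z-x))^{\otimes m}$ on the left side of~\eqref{eq:divide}. The term coming from $x^{\otimes m}$ has seminorm $\Delta_k(x)\|Q_kz\|_\E$. A term with $l\ge1$ factors $z-x$ has seminorm at most $(3r)^l\|Q_kz\|_\E$, by $\|x\|\le1$ and $l$ applications of~\eqref{eq:key}. These other terms contribute at most $((1+3r)^m-1)\|Q_kz\|_\E$ in total, which proves~\eqref{eq:divide}.

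The orthogonal projector $W=Q_k\otimes F$ annihilates $\phi(x')$ for every $x'\in\bigcup_jL_j$, so $WS_0=0$. By~\eqref{eq:divide}, \eqref{eq:dom} and admissibility,
\[
\theta^2\|Q_kz\|_\E^2\le\tr\big(W\,\E[\phi\phi^T]\big)\le2\Gamma\big(\tr(WS)+\tr H\big)\le4\Gamma h .
\]
The last constraint in~\eqref{eq:sdp} now yields
\[
\tr(Q_kZ)\le\frac4{\tau^2}\|Q_kz\|_\E^2\le\frac{16\Gamma h}{\theta^2\tau^2}=\frac49\gamma^2 .
\]
Finally, $\tr(P_kZ)\le d_k$ because $Z\preceq I$.

\emph{Part 2.} Take $\E[f]=\int_Gf\,d\nu$. The support of $\nu$ lies within $2r$ of $y$, so \eqref{eq:pos} and~\eqref{eq:loc} hold. By the definition of $G$ we have $\E[\phi\phi^T]\preceq\Gamma S_0$, so~\eqref{eq:dom} holds with the matrix $H$ from admissibility. For a unit vector $u\in L_k$, the set $G\cap\{|\langle u,z\rangle|\ge\tau\}$ has $\nu$-mass at least $1/4$. As $\nu$ is supported on $L_k$, this gives $4\,\E[zz^T]\succeq\tau^2P_k$.

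\emph{Part 3.} Since $0\preceq Z\preceq I$, we have $\tr Z^2\le\tr Z$. Parts 1 and 2 then give
\[
\|Z-P_k\|_F^2\le\tr Z-2\tr(P_kZ)+d_k=(d_k-\tr Z)+2\tr(Q_kZ)\le\frac{\gamma^2}9+\frac{8\gamma^2}9 . \qed
\]

\subsection{Proof of Theorem~\ref{thm:main}}

We start with two consequences of separation. A separated point $x\in L_k$ has $\Delta_k(x)\ge\theta$. This is immediate in case (B). In case (A) it follows from $\Delta_k(x)\ge\|Fx^{\otimes m}\|$, with $F$ as above.

First, choose one separated point in each subspace. Their $m$-th tensor powers are linearly independent symmetric tensors, so $K\le\binom{D+m-1}{m}\le M$. Second, the map $z\mapsto z^{\otimes m}$ is $m$-Lipschitz on the unit ball. For $j\ne k$ this gives
\begin{equation}\label{eq:far}
\theta\le\|x^{\otimes m}-(P_jx)^{\otimes m}\|\le m\|(P_k-P_j)x\|\le m\|P_k-P_j\|_F .
\end{equation}

Generate each $x_i$ by drawing a label $k_i$, then a component $\nu_i$ of the mixture for $\mu_{k_i}$ in Definition~\ref{def:thick}, and then $x_i\sim\nu_i$. Almost surely $x_i$ lies in the support of $\nu_i$. Call $i$ \emph{regular} if $x_i$ is separated, $\nu_i$ is a patch, and $\nu_i(G)\ge3/4$.

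\begin{lemma}\label{lem:sample}
With probability at least $1-\delta$, at most $5\beta N$ indices are not regular, and every label occurs at least $3wN/4$ times.
\end{lemma}

\begin{proof}
Fix $i$, and given $\nu_i$ draw a fresh point $z\sim\nu_i$. The $N$ points $z$ and $x_j$, $j\ne i$, are i.i.d.\ from $\mu$. Put
\[
V=\phi(z)\phi(z)^T+\sum_{j\ne i}\phi(x_j)\phi(x_j)^T,\qquad \ell=\phi(z)^TV^+\phi(z),
\]
where $V^+$ is the pseudoinverse. The corresponding scores of all $N$ points sum to $\operatorname{rank}V\le M$. By exchangeability $\Ex\,\ell\le M/N$, so $\ell\le\Gamma/(2N)\le1/2$ except with probability $2M/\Gamma$.

Since $\phi(z)$ is in the range of $V$, Cauchy--Schwarz gives $\phi(z)\phi(z)^T\preceq\ell V$. When $\ell\le\Gamma/(2N)$, it follows that
\[
\phi(z)\phi(z)^T\preceq\frac{\ell}{1-\ell}\,NS_0\preceq\Gamma S_0 .
\]
Therefore $\Ex\,\nu_i(G^c)=\Pr(z\notin G)\le2M/\Gamma$. By Markov's inequality, $\Pr(\nu_i(G)<3/4)\le8M/\Gamma$. By Markov's inequality again, more than $\beta N$ indices have $\nu_i(G)<3/4$ with probability at most $8M/(\beta\Gamma)\le\delta/2$.

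The event that $x_i$ is not separated or $\nu_i$ is not a patch has probability at most $2\beta$, independently over $i$. By Chernoff's bound, it occurs more than $4\beta N$ times with probability at most $e^{-wN/30}$. Likewise, a given label occurs fewer than $3wN/4$ times with probability at most $e^{-wN/32}$. These $K+1\le2M$ probabilities sum to at most $2Me^{-10M/\delta}\le\delta/5$.
\end{proof}

\begin{lemma}\label{lem:vote}
Assume the event of Lemma~\ref{lem:sample}. Suppose that $(S,h)$ is admissible, that $\gamma<\theta/(12m)$, and that $\|y_i-x_i\|>r$ for at most $\beta N$ indices. Then the three conclusions of Theorem~\ref{thm:main} hold.
\end{lemma}

\begin{proof}
Call $i$ \emph{good} if it is regular and $\|y_i-x_i\|\le r$. For good $i$, Theorem~\ref{thm:local} gives $\|Z_i-P_{k_i}\|_F\le\gamma$. At most $6\beta N=0.3\,wN$ indices are not good, so every label has at least $0.45\,wN$ good indices. Hence the matrix of every good index is popular. Conversely, a popular matrix is within $2\gamma$ of the matrix of some good index, and so within $3\gamma$ of some $P_k$.

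By~\eqref{eq:far}, distinct projectors are more than $12\gamma$ apart. Two popular matrices are thus within $6\gamma$ of each other exactly when they belong to the same projector. Step 3 therefore selects one matrix for each $k$, which proves the first conclusion.

The second follows from Weyl's inequality, since $3\gamma<1/4$. For the third, $\|I-\hat P_j\|\le1$ and $\|x_i\|\le1$ give, for every $j$,
\[
\big|\,\|y_i-\hat P_jy_i\|-\dist(x_i,L_j)\,\big|\le\|y_i-x_i\|+3\gamma . \qedhere
\]
\end{proof}

It remains to check the hypotheses of Lemma~\ref{lem:vote} under~\eqref{eq:noise} and~\eqref{eq:S}. Let $e_i=\phi(x_i)-\phi(y_i)$ and $H=\frac1N\sum_ie_ie_i^T$. Since $\|e_i\|\le(m+1)\|x_i-y_i\|$, we have $\tr H\le h$. The inequality $(a+b)(a+b)^T\preceq2aa^T+2bb^T$ gives $S_0\preceq2(S+H)$. If $WS_0=0$, then $W\phi(x_i)=0$ for all $i$, so $\tr(WS)=\frac1N\sum_i\|We_i\|^2\le h$. Thus $(S,h)$ is admissible.

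Finally, $\gamma<1$, $\theta\le1$ and $\tau\le r$ imply $\sigma^2\le r^2/\Gamma\le\beta r^2$. So at most $\beta N$ indices have $\|y_i-x_i\|>r$. \qed

\subsection{Proofs of Proposition~\ref{prop:time} and Corollary~\ref{cor:main}}

We use the following standard result~\cite{GLS,dKV}. Suppose that the feasible set of a rational semidefinite program contains a ball of radius $R_1$ about a known rational point and lies in the concentric ball of radius $R_2$. Then an exactly feasible rational point with value within $\epsilon$ of the optimum can be found in time polynomial in the bit length of the data, $\log(R_2/R_1)$ and $\log(1/\epsilon)$.

As variables of~\eqref{eq:sdp}, take $H$, $Z$ and the values of $\E$ on the monomials in $z-y$. All constraints are linear matrix inequalities of size $D^{O(m)}$. Iterating~\eqref{eq:loc} gives $\|(z-y)^{\otimes l}\|_\E\le(2r)^l\le1$ for $l\le m+1$. By Cauchy--Schwarz, all the moments have absolute value at most $1$. The matrices $H$ and $Z$ are bounded by their constraints. This gives $R_2$.

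For $R_1$, let $\E$ be $\epsilon_1$ times the uniform probability measure on $y+[-r/D,r/D]^D$, and take
\[
H=\frac{h}{2D^{m+1}}\,I,\qquad Z=\frac{\epsilon_1r^2}{3D^2}\,I .
\]
Choose a rational $\epsilon_1\in(0,1)$ of polynomial bit length with $\epsilon_1(1+\|y\|)^{2m+2}<h/D^{m+1}$. Every constraint then holds strictly. The slack matrices are positive definite and rational with polynomial bit length, so their least eigenvalues are at least $2^{-\mathrm{poly}}$. Hence we may take $R_1=2^{-\mathrm{poly}}$. Steps 2--4 only compare rational squared norms. This proves the proposition.

For the corollary, choose $\tau_0$, $r$ and $\theta$ by parts 1 and 3 of Proposition~\ref{prop:hyp}, and then $\tau$ by parts 1 and 2. We have $M=\binom{D+K-1}{K}\le D^K$.

If $\sigma=0$, then $\gamma=0$. Almost surely no sample from $\mu_k$ lies in the proper subspace $L_k\cap L_j$ for any $j\neq k$. This proves part 1.

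For part 2 take $\tau_0=(\beta/K)^t/\kappa$, $r=\omega\tau_0/6$, $\theta=(\omega\tau_0/2)^{K-1}$ and $\tau=\kappa^{-1}\big(\frac\beta2(1+4/r)^{-D}\big)^t$. The logarithms of these numbers, and hence that of the required $\sigma$, have the stated size.

For part 3, Proposition~\ref{prop:hyp}(4) gives inverse polynomial values of $\tau_0$, hence of $r$ and $\theta$, and then of $\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:gd}}

If $1\le d\le D$ and $0\le l\le\sqrt{dD}$, then $(d+l)/(D+l)\le\sqrt{d/D}$, as one sees by squaring. Since $m=2p\le\sqrt D$, for each $k$ we get
\[
\sum_{j\ne k}\frac{\binom{d_j+m-1}{m}}{\binom{D+m-1}{m}}
=\sum_{j\ne k}\prod_{l=0}^{m-1}\frac{d_j+l}{D+l}
\le\sum_{j\ne k}\Big(\frac{d_j}D\Big)^p<1 .
\]
Condition on the $B_j$ with $j\ne k$. By this count, there is a unit symmetric tensor $a$ orthogonal to all symmetric tensors in each $L_j^{\otimes m}$, $j\ne k$. Symmetrization preserves $L_j^{\otimes m}$, so $a$ is orthogonal to the whole of each such space. Hence $\Delta_k(x)\ge|\langle a,x^{\otimes m}\rangle|$.

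For a fixed unit vector $\xi$, we have $B_k\xi=B_k^0\xi+\rho D^{-1/2}g$ with $g$ standard Gaussian. The top Hermite component of the polynomial $g\mapsto\langle a,(B_k\xi)^{\otimes m}\rangle$ has $L^2$ norm $\sqrt{m!}\,(\rho/\sqrt D)^m$. By~\eqref{eq:CW},
\[
\Pr\{\Delta_k(B_k\xi)<2\theta\}\le\beta\delta/K .
\]
Integrate over $\xi\sim\mu_k^0$, and apply Markov's inequality and a union bound over $k$. With probability at least $1-\delta$, we have $\mu_k\{\Delta_k<2\theta\}\le\beta$ for every $k$. Since $\theta\le1/2$, we have $(1+3r)^m-1\le e^{3\theta/4}-1\le\theta$. So $\Delta_k\ge2\theta$ implies (B).

By the Gaussian operator norm bound, $\|\Xi_k\|\le3\sqrt D$ for all $k$ except with probability $Ke^{-D/2}$. Then $\|B_k\|\le1$, so $\mu_k$ lives in the unit ball and $B_k$ does not increase diameters. For a unit vector $u\in L_k$ we have $\langle u,B_k\xi\rangle=\langle B_k^Tu,\xi\rangle$ and $\|B_k^Tu\|\ge\sigma_{\min}(B_k)$. This proves the assertion about thickness. \qed

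\subsection{Proof of Theorem~\ref{thm:gauss}}

We verify the hypotheses of Lemma~\ref{lem:vote}. Let $g,g'$ be independent standard Gaussian vectors. The coordinates of $g+\mathrm ig'$ are independent and rotation invariant in the complex plane, so every nonconstant monomial in them has mean zero. Hence $\Ex\,T(x+sg)=\phi(x)\phi(x)^T$.

A standard Gaussian vector in $\R^{2D}$ has $2l$-th norm moment at most $(2D+2l)^l$. By the inequalities of Jensen and Minkowski, for $\|x\|\le1$,
\[
\Ex\|T(x+sg)\|_F^2\le\Ex\|x+s(g+\mathrm ig')\|^{4m+4}\le\big(1+s\sqrt{2D+4m+4}\big)^{4m+4}\le(4/3)^{4m+4}<4^{m+1}.
\]
Here we used $r\le1/3$. Conditionally on the clean sample, Chebyshev's inequality gives $\|\frac1N\sum_iT(y_i)-S_0\|_F\le\eta$ with probability at least $1-\delta$. On this event $S_0\preceq S\preceq S_0+2\eta I$, so $(S,h)$ is admissible with $H=0$.

The assumption on $s$ implies $s\big(\sqrt D+\sqrt{2\ln(2/\beta)}\big)<r$. By Gaussian concentration, $\Pr(s\|g_i\|>r)\le\beta/2$. By Chernoff's bound, this happens for more than $\beta N$ indices with probability at most $e^{-\beta N/6}\le\delta$. Lemmas~\ref{lem:sample} and~\ref{lem:vote} complete the proof. \qed

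\subsection{Proof of Theorem~\ref{thm:hard}}

By the Valiant--Vazirani theorem~\cite{VV}, if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable circuit, then $\mathrm{NP}=\mathrm{RP}$. Take such a circuit, made of NAND gates. Introduce a real variable for each wire and one further variable $\chi_0$, for a total of $n$ variables. Impose the equations
\[
|\chi_j|=1\ \text{ for all }j,\qquad |\chi_u+\chi_v+2\chi_t-\chi_0|=1,\qquad |2\chi_{\mathrm{out}}-\chi_0|=1,
\]
with the middle equation for each gate with inputs $u,v$ and output $t$. When $\chi_0=1$ and $+1$ means true, these equations say that the gates are evaluated correctly and that the output is true. So the system has exactly two solutions, $\pm\chi$.

Put $D=n+1$. There are at most $2D$ equations, each of the form $|\langle a,\chi\rangle|=1$ with $\|a\|\le3$. Define
\[
L_\pm=\{(a,b)\in\R^n\times\R:\ b=\pm\langle a,\chi\rangle\},\qquad \rho=2^{-D}r,\qquad \tau=\frac{\rho}{2D}.
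\]
To sample from $\mu_\pm$, choose an equation $a$ uniformly. Then choose a uniform point in the ball of radius $\rho$ in $L_\pm$ centered at $\frac14(a,\pm\langle a,\chi\rangle)$. All these points lie in the unit ball.

We check the required properties.
\begin{itemize}
\item A one-dimensional marginal of the uniform measure on an $n$-ball of radius $\rho$ has density at most $n/(2\rho)$, by comparison with an inscribed double cone. Each ball therefore carries an $(r,\tau)$-patch.
\item Each center is at distance $1/(2\sqrt D)$ from the other hyperplane. Since $1/(2\sqrt D)-\rho\ge3r+\theta$, condition (A) holds throughout the support.
\item The vectors $(e_j,\pm\chi_j)$, where the $e_j$ are the coordinate vectors, form a basis of $L_\pm$ with Gram matrix $I+\chi\chi^T\succeq I$. Each corresponding center has weight at least $1/(2D)$. This gives the bound on the second moments.
\end{itemize}

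The adversary moves every point to the center of its ball, which is a displacement of at most $\rho=2D\tau$. An observation is then $\frac14(a,\pm1)$ with a uniform equation and a uniform sign. This law can be sampled from the circuit alone. It determines the equations, and hence the pair $L_\pm$.

The first $n$ entries in the last column of the projector onto $L_\pm$ are $\pm\chi/D$. An estimate within $1/(2D)$ therefore reveals $\pm\chi$, and with it the satisfying assignment. \qed

\end{document}
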